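# Do Membership Queries Help Beyond the Gaussian? Quasi-Polynomial Agnostic Learning under Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries are known to speed up agnostic learning of halfspaces when the marginal is Gaussian. We ask whether they also do so for an arbitrary log-concave marginal, whose coordinates need not be independent in any basis. For every log-concave distribution on $\mathbb R^n$ we learn halfspaces to error $\mathrm{opt}+\varepsilon$ in time $\exp(\mathrm{polylog}(n/\varepsilon))$. The marginal is accessed through a sampler for its Gaussian tilts, which is available when its density is known. Earlier running times for these marginals were exponential in $n$ or at least exponential in $1/\varepsilon$. The result extends to functions of polylogarithmically many halfspaces and to regression against one-hidden-layer networks of any width.

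The learner passes an estimate of a Fourier frequency through a chain of random localizations of the marginal. Each stage compensates for the error it inherits. Directions of correction come from a second-moment comparison between a linear network and a dithered copy of it. Polynomial time remains open.

## 1 Introduction

In agnostic learning the labels are arbitrary, and the learner must come within $\varepsilon$ of the best predictor in a class. For halfspaces, the standard family of marginals is the log-concave one, which contains the Gaussians and the uniform distributions on convex bodies. Polynomial regression succeeds on this family in time $n^{F(\varepsilon)}$ [KKMS08]. Even for the Gaussian, statistical-query algorithms need an exponent of order $1/\varepsilon^2$ [DKPZ21].

Feldman [Fel08] and Gopalan, Kalai and Klivans [GKK08] asked whether a learner that chooses its own points can do better. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis posed the question for distribution-specific learning of multi-index models [DKKTZ24, Question 1.1]. They answered it for the Gaussian, learning halfspaces in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$. We take up the general log-concave case: can queries remove the exponential cost for every such marginal? To our knowledge, at $\varepsilon=1/n$ no algorithm with running time $2^{o(n)}$ was known.

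Labels $f$ that correlate with a halfspace have a large coefficient $\mathbb E[f(x)e^{i\xi\cdot x}]$, so the task is to search for $\xi$. Classical searches [GL89, KM93] rely on independent coordinates or translation invariance. A general log-concave measure has neither. It may also have sharp boundaries, which create large coefficients at high frequencies, and exponential tails, which obstruct polynomial approximation.

Our approach resembles Guo's analysis of layer-wise quantization [Guo26]. There, each layer is refitted to the original target to remove inherited error. The analysis follows two second moments, that of the error and that of the input which multiplies the next error. Our argument concerns a frequency estimate. The layers correspond to successively wider distributions, the original target is $f$, and the second quantity to be controlled is the covariance along the realized chain. The moment recursion for dithered linear networks used in that paper also has an analogue in our correction step.

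**Contributions.**

1. **A correction at one scale** (Section 3). A large Fourier coefficient moderately far from the current estimate forces a cumulant tensor to be large in its direction. Dithered contraction then finds a correlated direction. Repeating this reduces the inherited error to a fixed radius (Proposition 6).
2. **Compensation across scales** (Section 4). A short chain of localizations makes any polynomially bounded frequency small, preserves its coefficient, and keeps consecutive covariances comparable. Correcting backwards along the chain gives a weak learner (Theorem 9).
3. **Agnostic learning** (Section 5). Boosting gives the quasi-polynomial bounds for halfspaces, functions of halfspaces and shallow networks (Theorem 10 and Corollary 11).

**Scope.** The contribution concerns marginals without product structure. We make no claim about the best running time for product marginals. The learner is improper, and its exponents are large and not optimized. Our method resembles that of [Guo26] but uses none of its theorems.

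## 2 Setting

Let $\mu$ have a log-concave density on $\mathbb R^n$, and let $f:\mathbb R^n\to[-1,1]$ be measurable. The learner may evaluate $f$ at any point. It may also draw from $\mu$ and from any *Gaussian tilt*, that is, any probability measure proportional to
$$e^{\theta\cdot x-x^\top Qx/2}\,\mu(dx),\qquad Q\succ0 .$$
Oracle calls, Gaussian draws and elementary real operations have unit cost.

Tilts are log-concave. When the density of $\mu$ can be evaluated, the algorithms of [LV06] sample them in time polynomial in $n$ and in the logarithms of the inverse accuracy and the usual conditioning parameters. We state our results for the exact sampler.

A log-concave measure is *round* if its mean has norm at most $1$ and its covariance $\Sigma$ satisfies $\frac12I\preceq\Sigma\preceq2I$. An affine map estimated from samples makes $\mu$ round (Appendix A) and preserves halfspaces, so we assume that $\mu$ is round.

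We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm of a tensor. Tensors are identified with multilinear maps, and $T(w^j)$ means $T(w,\dots,w)$. The projection onto $[-1,1]$ is denoted by $\mathrm{clip}$, and $\mathrm{sign}(0)=1$.

We use three published facts about a log-concave measure $\pi$ with covariance $\Sigma$. The letter $C$ denotes an absolute constant.

**(F1)** For an affine function $\ell$ and $q\ge2$, we have $(\mathbb E|\ell|^q)^{1/q}\le Cq\,(\mathbb E\ell^2)^{1/2}$. If $\ell$ has variance $v>0$, its density is at most $v^{-1/2}$. See [LV07].**(F2)** For smooth $h\in L_2(\pi)$, we have $\mathrm{Var}_\pi h\le C\log(2n)\,\|\Sigma\|\,\mathbb E_\pi\|\nabla h\|^2$ [Kla23].

**(F3)** Let $X\sim\pi$, let $V$ be an independent standard Brownian motion, and put $Y_u=uX+V_u$. The law $\pi^u$ of $X$ given $Y_u$ is proportional to $e^{Y_u\cdot x-u\|x\|^2/2}\pi(dx)$. Its covariance satisfies
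$$dA_u=\sum_iH_{i,u}\,dW_{i,u}-A_u^2\,du,\qquad H_{i,u}=\mathbb E_{\pi^u}[\bar x_i\,\bar x\bar x^\top],$$
where $\bar x=x-\mathbb E_{\pi^u}x$ and $W$ is a Brownian motion [Eld13, LV17, EM22].

**Parameters.** One integer $\Lambda\ge\ln n$ controls everything. We always assume that it exceeds a sufficiently large absolute constant. Put
$$r=12\Lambda,\qquad \delta=\frac1{2r},\qquad K=2r^2,\qquad \beta=\Lambda^{-7},\qquad s=\Lambda^{-6},\qquad J=\Lambda^8 .$$

**Summary of the results.** The table lists running times for error $\mathrm{opt}+\varepsilon$ with respect to halfspaces.

| Marginal | Label access | Time | Reference |
|---|---|---|---|
| Gaussian | queries | $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ | [DKKTZ24] |
| any log-concave | random examples | $n^{F(\varepsilon)}$, with $F(\varepsilon)=\Omega(\varepsilon^{-2})$ | [KKMS08] |
| any known log-concave | queries | $\exp(\mathrm{polylog}(n/\varepsilon))$ | Corollary 11 |

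## 3 One scale: correcting an inherited error

In this section $\pi$ is a single log-concave measure and $g$ is a complex-valued function. Later $g$ will be $f(x)e^{i\widehat\xi\cdot x}$, where $\widehat\xi$ is the current estimate. The frequency to be found is then the inherited error $\xi-\widehat\xi$.

### 3.1 Two families of tensors

Define symmetric tensors $T_j=T_j[g]$ and $C_j$ by the expansions near $\theta=0$
$$\frac{\mathbb E_\pi[g\,e^{\theta\cdot x}]}{\mathbb E_\pi e^{\theta\cdot x}}=\sum_{j\ge0}T_j(\theta^j),\qquad \log\mathbb E_\pi e^{\theta\cdot x}=\sum_{j\ge1}C_j(\theta^j).\tag{1}$$

**Lemma 1 (Size of the tensors).** If $\|\Sigma\|\le3$, then
$$\|T_j[g]\|_F\le\Lambda^j\|g\|_{L_2(\pi)}\quad(j\ge0),\qquad \|C_j(a,\cdot)\|_F\le\Lambda^{j-1}\|a\|\quad(j\ge2,\ a\in\mathbb R^n).$$

*Proof.* Write $e^{\theta\cdot x}/\mathbb Ee^{\theta\cdot x}=\sum_j\langle P_j(x),\theta^{\otimes j}\rangle$ with $P_j(x)$ symmetric. Then $P_0=1$, $\mathbb EP_j=0$ for $j\ge1$, and $T_j[g]=\mathbb E[gP_j]$. Differentiating in $x_i$ gives, for every symmetric tensor $U$,
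$$\partial_i\langle P_j,U\rangle=\langle P_{j-1},U(e_i,\cdot)\rangle .$$
The constant in (F2) is at most $\Lambda^2$. By induction,
$$\mathbb E\langle P_j,U\rangle^2\le\Lambda^2\sum_i\mathbb E\langle P_{j-1},U(e_i,\cdot)\rangle^2\le\Lambda^{2j}\|U\|_F^2 .$$
For real $g$, apply Cauchy–Schwarz to $\|T_j\|_F^2=\mathbb E[g\langle P_j,T_j\rangle]$ to get the first bound. For complex $g$, add the squared bounds for the real and imaginary parts.

Differentiating the second expansion in (1) along $a$ gives $jC_j(a,\cdot)=T_{j-1}[a\cdot(x-\mathbb Ex)]$ for $j\ge2$. The function in brackets has norm at most $\sqrt3\|a\|$, which proves the second bound. ∎

### 3.2 Regular directions

For the rest of the section, $\pi$ is round with mean $m$, and $|g|\le1$. Call a unit vector $w$ *regular for $(\pi,g)$* if
$$|T_j(w^j)|\le\delta^j\quad(1\le j\le K),\qquad |C_j(w^j)|\le\delta^j\quad(3\le j\le K).$$

**Lemma 2 (Regular directions behave like Gaussian ones).** Let $w$ be regular, let $Z=w\cdot(x-m)$, and let $0\le a\le4\Lambda$. Then
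$$\frac{\mathbb E(aZ)^K}{K!}\le2e^{-r^2},\qquad \bigl|\mathbb E[g\,e^{iaZ}]\bigr|\le9e^{-a^2/4}.$$

*Proof.* Let $v=\mathbb EZ^2\in[\frac12,2]$, and define the polynomials
$$\phi(z)=\frac{vz^2}2+\sum_{j=3}^KC_j(w^j)z^j,\qquad \chi(z)=\sum_{j=0}^KT_j(w^j)z^j .$$
By (1), the Taylor coefficients of $\mathbb Ee^{zZ}$ agree through order $K$ with those of $e^{\phi}$. Likewise, those of $\mathbb E[ge^{zZ}]$ agree with those of $\chi e^{\phi}$. For complex $|z|\le r$, regularity and $\delta r=\frac12$ give
$$|\phi(z)-vz^2/2|\le\tfrac14,\qquad|\chi(z)|\le2,\qquad|e^{\phi(z)}|\le e^{r^2+1/4}.$$

We have $a\le r/3$ and $3^{-K}e^{r^2}\le e^{-r^2}$. Cauchy's estimate for the $K$th coefficient of $e^\phi$ therefore gives the first claim.

Let $M=\sum_{j<K}\mathbb E[g\,(iaZ)^j]/j!$. Since $K$ is even, the Taylor remainder of $e^{iaZ}$ is at most $(aZ)^K/K!$ in modulus. Hence
$$|\mathbb E[ge^{iaZ}]-M|\le2e^{-r^2}.$$
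The number $M$ is also a Taylor polynomial of $\chi e^\phi$ evaluated at $ia$. Cauchy's estimate gives
$$|\chi(ia)e^{\phi(ia)}-M|\le2e^{r^2+1/4}\sum_{j\ge K}3^{-j}\le4e^{-r^2}.$$
Finally, $|\chi(ia)e^{\phi(ia)}|\le2e^{1/4}e^{-va^2/2}\le3e^{-a^2/4}$. Adding the three bounds proves the second claim. ∎

**Remark 3 (Both families are needed).** Let $\pi$ be uniform on $[-\sqrt3,\sqrt3]^n$ and let $g=1$. Every $T_j$ with $j\ge1$ vanishes, yet $\mathbb Ee^{iax_1}$ decays only as $1/a$. The tensors $C_j$ detect this effect of the boundary.

### 3.3 Dither finds the irregular directions

Contracting a tensor with $w$, one argument at a time, is a linear network whose weights depend on $w$. We compare it with a copy in which every layer uses an independently dithered $w$. The dither is weak enough to preserve a second-moment signal. It is also strong enough that the dithered weights can be guessed at a cost independent of $n$.

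**Lemma 4 (Dithered contraction).** Let $T\ne0$ be an $N$-linear map on $\mathbb R^n$ with values in a Euclidean space. A randomized procedure, running in time polynomial in $N$ and the number of entries of $T$, outputs a unit vector $u$ with the following property. For every unit $w$ with $\|T(w^N)\|\ge\beta^N\|T\|_F$,
$$\Pr[u\cdot w\ge\beta/2]\ge e^{-25N/\beta^2}.$$

*Proof.* Normalize $\|T\|_F=1$ and put $\tau=\beta/2$. The procedure draws independent $v_1,\dots,v_N\sim\mathcal N(0,\tau^2I)$ and a uniform $l\in\{0,\dots,N-1\}$. It forms $Z_l=T(v_1,\dots,v_l,\cdot)$, viewed as a matrix whose $n$ rows are indexed by the first free argument. It picks a column with probability proportional to its squared norm, normalizes it, and attaches a random sign. If $Z_l=0$, the output is arbitrary.

*The two trajectories.* First consider the law $\mathbb P_w$ under which $v_i\sim\mathcal N(w,\tau^2I)$. Put
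$$b_l=\mathbb E_w\|Z_l\|_F^2,\qquad a_l=\mathbb E_w\|Z_l(w,\cdot)\|_F^2 .$$
The fresh dither has zero conditional mean, so
$$b_{l+1}=a_l+\tau^2b_l .\tag{2}$$
The mean of the dithered trajectory is the undithered one. Thus $b_N\ge\|T(w^N)\|^2\ge\beta^{2N}$, while $b_0=1$. Some $l<N$ therefore has $b_{l+1}\ge\beta^2b_l>0$. For this $l$, equation (2) gives $a_l\ge\frac34\beta^2b_l$.

*From moments to a probability.* Let $\mathcal E$ be the event $\|Z_l(w,\cdot)\|_F^2>\frac12\beta^2\|Z_l\|_F^2$. Splitting $a_l$ according to $\mathcal E$ gives
$$\mathbb E_w[\|Z_l\|_F^2\mathbf 1_{\mathcal E}]\ge\beta^2b_l/4 .$$
Each entry $q$ of $Z_l$ is a polynomial of degree at most $l$ in Gaussian variables. Hypercontractivity gives $(\mathbb E_wq^4)^{1/2}\le3^l\,\mathbb E_wq^2$. By Minkowski's inequality, $\mathbb E_w\|Z_l\|_F^4\le9^lb_l^2$. Cauchy–Schwarz now yields $\mathbb P_w(\mathcal E)\ge\beta^4/(16\cdot9^l)$.

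*Removing the knowledge of $w$.* The likelihood ratio of $(v_1,\dots,v_l)$ under $\mathbb P_w$, relative to the actual law $\mathbb P_0$, has second moment $e^{l/\tau^2}$. Another use of Cauchy–Schwarz gives $\mathbb P_0(\mathcal E)\ge e^{-l/\tau^2}\mathbb P_w(\mathcal E)^2$.

On $\mathcal E$, the mean of $(u\cdot w)^2$ over the choice of column exceeds $\beta^2/2$. Since $(u\cdot w)^2\le1$, we have $|u\cdot w|\ge\beta/2$ with conditional probability at least $\beta^2/4$. Including the choices of $l$ and of the sign, the success probability is at least
$$\frac1N\cdot\frac{\beta^8e^{-4N/\beta^2}}{256\cdot81^N}\cdot\frac{\beta^2}8\ \ge\ e^{-25N/\beta^2}.\qquad∎$$

**Proposition 5 (Guessing a direction).** Given samples $(x,g(x))$ with $x\sim\pi$, a procedure running in time $e^{O(\Lambda^5)}$ outputs a unit vector $u$ such that, for every unit $w$ that is not regular for $(\pi,g)$,
$$\Pr[u\cdot w\ge\beta/2]\ge e^{-\Lambda^{18}}.$$

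*Proof.* Let $\widehat T_j,\widehat C_j$, for $j\le K$, be the tensors of the empirical distribution. By Appendix A, with probability at least $\frac12$ they are all within $\delta^K/2$ of the true tensors in Frobenius norm. Assume this event.

For $3\le j\le K$, fixing the first $j-2$ arguments of $\widehat C_j$ leaves a symmetric $n\times n$ matrix. Let $D_j$ be the product of $\Lambda$ such matrices, each with its own arguments. It is a matrix-valued multilinear map of order $\Lambda(j-2)$.

The procedure picks one of $\widehat T_1,\dots,\widehat T_K,D_3,\dots,D_K$ uniformly and applies Lemma 4, identifying $\mathbb C$ with $\mathbb R^2$. Each candidate has order at most $\Lambda K=288\Lambda^3$ and has $e^{O(\Lambda^4)}$ entries. We show that some candidate satisfies the hypothesis of that lemma.

Suppose first that $|T_j(w^j)|>\delta^j$. Then $|\widehat T_j(w^j)|\ge(\delta/2)^j$, and Lemma 1 gives $\|\widehat T_j\|_F\le(2\Lambda)^j$. The ratio is at least $(\delta/(4\Lambda))^j\ge\beta^j$.

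Suppose instead that $|C_j(w^j)|>\delta^j$, and put $N=\Lambda(j-2)$. The symmetric matrix $\widehat C_j(w^{j-2},\cdot,\cdot)$ has an eigenvalue of modulus at least $(\delta/2)^j$. Hence
$$\|D_j(w^N)\|_F\ge(\delta/2)^{j\Lambda}.$$
Let $M_I$ be the matrix slices of $\widehat C_j$, for $I\in[n]^{j-2}$. By symmetry and Lemma 1,
$$\sum_I\|M_Ia\|^2=\|\widehat C_j(a,\cdot)\|_F^2\le\Lambda^{2j}\|a\|^2 .$$
Applying this $\Lambda$ times to each basis vector gives $\|D_j\|_F\le\sqrt n\,\Lambda^{j\Lambda}\le(2\Lambda)^{j\Lambda}$. Since $j\Lambda\le3N$, the ratio is at least $(\delta/(4\Lambda))^{3N}\ge\beta^N$.

The success probability is thus at least $(4K)^{-1}\exp(-25\cdot288\Lambda^{17})\ge e^{-\Lambda^{18}}$. ∎

### 3.4 The correction

**Proposition 6 (Correction at one scale).** Given samples $(x,g(x))$ with $x\sim\pi$, a procedure running in time $e^{O(\Lambda^5)}$ outputs $d\in\mathbb R^n$ with the following property. For every $\zeta$ such that
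$$\|\zeta\|\le4\Lambda,\qquad \bigl|\mathbb E_\pi[g\,e^{i\zeta\cdot x}]\bigr|\ge\tfrac12e^{-\Lambda},$$
with probability at least $e^{-\Lambda^{37}}$ we have
$$\|\zeta-d\|\le\Lambda,\qquad \frac{\mathbb E_\pi\bigl((\zeta-d)\cdot(x-m)\bigr)^K}{K!}\le e^{-\Lambda^2}.\tag{3}$$

*Proof.* Put $\eta=\beta/(2\Lambda)$ and $L=16\Lambda^2/\eta^2=64\Lambda^{18}$. Start from $d_0=0$. At step $l$, apply Proposition 5 with fresh samples to $g_l(x)=g(x)e^{id_l\cdot x}$, obtaining $u_l$, and set $d_{l+1}=d_l+\eta u_l$. Output a uniformly chosen member of $d_0,\dots,d_L$.

Write $\zeta_l=\zeta-d_l$. The coefficient $\mathbb E[g_le^{i\zeta_l\cdot x}]$ does not depend on $l$. Call $l$ *terminal* if $\|\zeta_l\|\le1/\Lambda$, or if $\zeta_l/\|\zeta_l\|$ is regular for $(\pi,g_l)$.

At a non-terminal step, with conditional probability at least $e^{-\Lambda^{18}}$, we have $u_l\cdot\zeta_l\ge\beta\|\zeta_l\|/2\ge\eta$. In that case
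$$\|\zeta_{l+1}\|^2\le\|\zeta_l\|^2-\eta^2 .$$
So with probability at least $e^{-L\Lambda^{18}}$, a terminal $l\le L$ with $\|\zeta_l\|\le4\Lambda$ is reached. It is selected with probability $1/(L+1)$. The product of these probabilities exceeds $e^{-\Lambda^{37}}$.

It remains to check (3) at this index. If $\|\zeta_l\|\le1/\Lambda$, then (F1) and $K!\ge(K/e)^K$ bound the moment expression by $(\sqrt2eC/\Lambda)^K\le e^{-\Lambda^2}$.

If the direction is regular, Lemma 2 gives the moment bound. It also gives $\frac12e^{-\Lambda}\le9e^{-\|\zeta_l\|^2/4}$, and therefore $\|\zeta_l\|\le\Lambda$. ∎

## 4 Across scales

### 4.1 The chain

The next lemma shrinks the covariance in expectation and prevents it from collapsing in any direction. Without the second property, an error that is small at one scale could be arbitrarily large at the next.

**Lemma 7 (One localization step).** Let $\pi$ be round with covariance $\Sigma$. Let $Y=sX+\sqrt s\,G$, with $X\sim\pi$ and $G\sim\mathcal N(0,I)$ independent. Let $\Sigma'$ be the covariance of $X$ given $Y$. Then
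$$\mathbb E\Sigma'\preceq\frac{\Sigma}{1+s/2},\qquad \Pr\bigl[\Sigma'\succeq\tfrac12\Sigma\bigr]\ge1-e^{-3\Lambda}.$$

*Proof.* The error covariance of the conditional mean is at most that of the best affine estimator. Hence $\mathbb E\Sigma'\preceq(\Sigma^{-1}+sI)^{-1}$. The first claim follows from $\Sigma\succeq\frac12I$.

For the second claim, use (F3), so that $\Sigma'$ has the law of $A_s$. Stop the process when $\|A_u\|$ reaches $3$, and let $N_u$ be its stopped martingale part. The third central moment tensor is $6C_3$. Before stopping, Lemma 1 therefore gives, for unit $a$,
$$a^\top\sum_iH_{i,u}^2\,a=36\|C_3(a,\cdot)\|_F^2\le36\Lambda^4 .$$

For symmetric $N$ and $H$, the second derivative of $\mathrm{tr}\,e^N$ in direction $H$ is at most $\mathrm{tr}(e^NH^2)$. In an eigenbasis of $N$, this is the inequality between the logarithmic and arithmetic means. Itô's formula then shows that
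$$e^{-18\lambda^2\Lambda^4u}\,\mathrm{tr}\,e^{\lambda N_u}$$
is a non-negative local supermartingale, hence a supermartingale, with initial value $n$. Take $\lambda=\pm40\Lambda$. Since $s=\Lambda^{-6}$, the maximal inequality gives
$$\Pr\Bigl[\sup_{u\le s}\|N_u\|\ge\tfrac18\Bigr]\le2n\,e^{-5\Lambda+O(1)}\le e^{-3\Lambda}.$$

The accumulated drift has norm at most $9s\le\frac18$. Outside the displayed event, the stopped process therefore stays within $\frac14$ of $\Sigma$. It does not stop before time $s$, and $A_s\succeq\Sigma-\frac14I\succeq\frac12\Sigma$. ∎

We build random measures $\mu_0=\mu,\mu_1,\dots,\mu_J$, with covariances $\Sigma_t$. Each has a frame $(m_t,B_t)$, and $\pi_t$ denotes the law of $B_t^{-1}(x-m_t)$ under $\mu_t$.

Take $m_0=0$ and $B_0=I$. For $t\ge1$, let $m_t$ and $B_t$ be the empirical mean and the square root of the empirical covariance of $e^{O(\Lambda)}$ fresh draws from $\mu_t$. By Appendix A, $\pi_t$ is round except with probability $e^{-3\Lambda}$.

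To continue, draw fresh $X\sim\pi_t$ and $G\sim\mathcal N(0,I)$, put $Y=sX+\sqrt sG$, and set
$$\mu_{t+1}(dx)\propto\exp\Bigl(Y\cdot z-\frac s2\|z\|^2\Bigr)\mu_t(dx),\qquad z=B_t^{-1}(x-m_t).$$
This is the posterior of $\mu_t$ given $Y$. It is a Gaussian tilt of $\mu$ with known parameters, so it can be sampled.

**Lemma 8 (The chain preserves a large coefficient).** Suppose that
$$\|\xi\|\le e^\Lambda,\qquad \bigl|\mathbb E_\mu[f\,e^{i\xi\cdot x}]\bigr|\ge e^{-\Lambda}.\tag{4}$$
With probability at least $\frac14e^{-\Lambda}$, all of the following hold:

- (a) every $\pi_t$ is round, and $\Sigma_{t+1}\succeq\frac12\Sigma_t$ for all $t<J$;
- (b) $\xi^\top\Sigma_J\xi\le1$;
- (c) $|\mathbb E_{\mu_t}[f\,e^{i\xi\cdot x}]|\ge\frac12e^{-\Lambda}$ for all $t\le J$.

*Proof.* By Lemma 7 and a union bound, (a) fails with probability at most $2Je^{-3\Lambda}$.

Let $\mathcal R$ be the event that every $\pi_t$ is round. Iterating the expectation bound in Lemma 7 gives
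$$\mathbb E[\xi^\top\Sigma_J\xi\,\mathbf 1_{\mathcal R}]\le2e^{2\Lambda}(1+s/2)^{-J}\le2e^{2\Lambda-\Lambda^2/4}\le e^{-3\Lambda}.$$
By Markov's inequality, the probability that (a) holds and (b) fails is at most $e^{-3\Lambda}$.

For a suitable unit complex number $\omega$, the sequence $M_t=\mathrm{Re}(\omega\,\mathbb E_{\mu_t}[fe^{i\xi\cdot x}])$ starts at $M_0\ge e^{-\Lambda}$. Posteriors average to their prior, so $M_t$ is a martingale in $[-1,1]$. Stop it when it first falls below $\frac12e^{-\Lambda}$. Optional stopping shows that with probability at least $\frac12e^{-\Lambda}$ this does not happen by time $J$, which gives (c).

Subtracting the failure probability $(2J+1)e^{-3\Lambda}$ completes the proof. ∎

### 4.2 Compensation along the chain

**Theorem 9 (Weak learning).** A randomized procedure running in time $e^{O(\Lambda^5)}$ outputs an explicit function $h:\mathbb R^n\to[-1,1]$. If some $\xi$ satisfies (4), then with probability at least $e^{-\Lambda^{46}}$,
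$$\mathbb E_\mu[fh]\ge e^{-\Lambda^5}.$$

*Proof.* The procedure has three steps.

1. Build the chain and set $\widehat\xi=0$.
2. For $t=J,J-1,\dots,0$, apply Proposition 6 to $\pi_t$ and the function $g(z)=f(x)e^{i\widehat\xi\cdot x}$, where $x=m_t+B_tz$. With its output $d$, replace $\widehat\xi$ by $\widehat\xi+B_t^{-1}d$.
3. Choose a monomial $x^\alpha$ of degree less than $K$ uniformly, and put $\psi(x)=\mathrm{clip}(e^{-\Lambda^4}x^\alpha)$. Output one of $\pm\psi(x)\cos(\widehat\xi\cdot x)$ and $\pm\psi(x)\sin(\widehat\xi\cdot x)$ uniformly.

Condition on a chain that satisfies Lemma 8.

*The inherited error stays bounded.* The error entering stage $t$, in that stage's frame, is $\zeta=B_t(\xi-\widehat\xi)$. Because $g$ is formed from the original labels,
$$\bigl|\mathbb E_{\pi_t}[g\,e^{i\zeta\cdot z}]\bigr|=\bigl|\mathbb E_{\mu_t}[f\,e^{i\xi\cdot x}]\bigr|\ge\tfrac12e^{-\Lambda},$$
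whatever the earlier stages have done.

Roundness gives $\frac12B_t^2\preceq\Sigma_t\preceq2B_t^2$. At stage $J$, property (b) then gives $\|\zeta\|^2\le2$. Suppose stage $t\ge1$ achieves (3), leaving an error $\Delta=\xi-\widehat\xi$ with $\|B_t\Delta\|\le\Lambda$. By (a),
$$\|B_{t-1}\Delta\|^2\le2\Delta^\top\Sigma_{t-1}\Delta\le4\Delta^\top\Sigma_t\Delta\le8\|B_t\Delta\|^2\le8\Lambda^2 .$$
So the hypotheses of Proposition 6 hold at stage $t-1$. All stages succeed with probability at least $e^{-(J+1)\Lambda^{37}}$.

*The remaining error is absorbed by a monomial.* After stage $0$, the error $\Delta$ satisfies (3) under $\mu$. Let $m$ be the mean of $\mu$, and put
$$q(x)=\sum_{j<K}\frac{(i\Delta\cdot(x-m))^j}{j!}.$$
By (3), $\mathbb E_\mu|e^{i\Delta\cdot(x-m)}-q|\le e^{-\Lambda^2}$. Hence $|\mathbb E_\mu[fe^{i\widehat\xi\cdot x}q]|\ge\frac12e^{-\Lambda}$.

The absolute values of the coefficients of $q$ sum to at most $K(\Lambda(\sqrt n+1))^K=e^{O(\Lambda^3)}$. Some monomial of degree less than $K$ therefore satisfies
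$$\bigl|\mathbb E_\mu[fe^{i\widehat\xi\cdot x}x^\alpha]\bigr|\ge e^{-O(\Lambda^3)}.$$

By Hölder's inequality and (F1), $\mathbb E_\mu x^{2\alpha}\le K^{O(K)}\le e^{O(\Lambda^3)}$. The effect of clipping is thus negligible:
$$\mathbb E_\mu|x^\alpha-e^{\Lambda^4}\psi|\le e^{-\Lambda^4}\,\mathbb E_\mu x^{2\alpha}\le e^{-\Lambda^4/2}.$$
It follows that $|\mathbb E_\mu[fe^{i\widehat\xi\cdot x}\psi]|\ge e^{-2\Lambda^4}$. One of the four outputs then has correlation at least $e^{-\Lambda^5}$ with $f$.

The total success probability is at least
$$\tfrac14e^{-\Lambda}\cdot e^{-(J+1)\Lambda^{37}}\cdot\tfrac14(n+1)^{-K}\ge e^{-\Lambda^{46}}.\qquad∎$$

The chain does not depend on the labels, so all queries can be chosen in advance. By the martingale property, each query point has marginal law $\mu$. The advantage over random examples comes from the dependence between the points.

## 5 Agnostic learning

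For $S\ge1$ and $0<\varepsilon<\frac12$, let $\mathcal F(S,\varepsilon)$ consist of the real functions $c$ for which there is a finite sum $b(x)=\sum_l\lambda_le^{i\xi_l\cdot x}$ with
$$\sum_l|\lambda_l|\le S,\qquad \max_l\|\xi_l\|\le S,\qquad \mathbb E_\mu|c-b|\le\varepsilon .$$

**Theorem 10 (One predictor for all comparators).** In time $\exp(O(\log^{47}(nS/\varepsilon)))$ one can construct $p:\mathbb R^n\to[-1,1]$, evaluable within the same time without queries, such that with probability at least $0.99$, every $c\in\mathcal F(S,\varepsilon)$ satisfies
$$\mathbb E_\mu(f-p)^2\le\mathbb E_\mu(f-c)^2+10\varepsilon .$$
If $f$ and $c$ take values in $\{\pm1\}$, then on the same event
$$\Pr_\mu[\mathrm{sign}\,p\ne f]\le\Pr_\mu[c\ne f]+3\varepsilon .$$

*Proof.* Take the smallest admissible $\Lambda\ge\ln(nS/\varepsilon)$, and put $\gamma=e^{-\Lambda^5}$. Start with $p=0$.

In each round, let $\rho=f-p$ and run Theorem 9 on $\rho/2$ independently $\lceil e^{\Lambda^{47}}\rceil$ times. Add $\pm p$ and $\pm\mathrm{sign}\,p$ to the resulting list. Estimate $\mathbb E[\rho h]$ within $\gamma/2$ for every listed $h$. If some estimate is at least $3\gamma/2$, replace $p$ by $\mathrm{clip}(p+\gamma h)$ for that $h$. Otherwise stop.

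When the estimates are accurate, an update has $\mathbb E[\rho h]\ge\gamma$. Clipping does not increase the distance to $f$, so $\mathbb E\rho^2$ decreases by at least $2\gamma^2-\gamma^2=\gamma^2$. There are therefore at most $\gamma^{-2}$ updates, and we impose this limit on the algorithm.

By Hoeffding's inequality and a union bound, $e^{O(\Lambda^5)}$ samples per estimate make all estimates accurate with probability $0.995$. With probability $0.995$, the list also contains a successful output in every round in which $\rho/2$ satisfies (4) for some $\xi$. The total time is $e^{O(\Lambda^{47})}$. To evaluate $p(x)$, one replays the updates at the single point $x$.

On these events, at termination every listed $h$ has $\mathbb E[\rho h]<2\gamma$. Consequently,
$$\sup_{\|\xi\|\le e^\Lambda}\bigl|\mathbb E[\rho\,e^{i\xi\cdot x}]\bigr|\le2e^{-\Lambda},\qquad |\mathbb E[\rho p]|\le\varepsilon,\qquad |\mathbb E[\rho\,\mathrm{sign}\,p]|\le\varepsilon .$$
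Since $|\rho|\le2$, every $c\in\mathcal F(S,\varepsilon)$ has $|\mathbb E[\rho c]|\le2\varepsilon+2Se^{-\Lambda}\le4\varepsilon$.

The first claim now follows from the pointwise inequality $(f-p)^2\le(f-c)^2+2\rho(c-p)$. For the second,
$$\mathbb E[fc]\le\mathbb E[pc]+4\varepsilon\le\mathbb E|p|+4\varepsilon\le\mathbb E[f\,\mathrm{sign}\,p]+5\varepsilon ,$$
and $\Pr[c\ne f]=(1-\mathbb E[fc])/2$ for Boolean functions. ∎

**Corollary 11 (Halfspaces and shallow networks).** Under every round log-concave $\mu$, the following classes are agnostically learnable with queries to excess error $\varepsilon$, with probability $0.99$.

1. Halfspaces, under 0–1 loss, in time $\exp(\log^{O(1)}(n/\varepsilon))$.
2. Arbitrary Boolean functions of $k$ halfspaces, under 0–1 loss, in time $\exp((k\log(n/\varepsilon))^{O(1)})$.
3. Networks $a_0+\sum_ja_j\sigma_j(w_j\cdot x)$ of any width, under squared loss, in time $\exp(\log^{O(1)}(n\Gamma/\varepsilon))$. Here $\|w_j\|=1$, each $\sigma_j$ is 1-Lipschitz with $\sigma_j(0)=0$, and $\sum_{j\ge0}|a_j|\le\Gamma$ with $\Gamma\ge1$.

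By affine invariance, parts 1 and 2 hold for every log-concave density.

*Proof.* Let $\sigma$ be a $\pm1$-valued threshold function, or a 1-Lipschitz function with $\sigma(0)=0$. For a unit vector $w$, the variable $Z=w\cdot x$ has $\mathbb EZ^2\le3$. By (F1), its density is at most $\sqrt2$.

Restrict $\sigma$ to $[-D,D)$, where $D\ge1$, and extend it periodically. The extension is bounded by $D$ and has variation at most $4D$ per period. Let $b$ be its Fejér mean of order $N$. Then $|b|\le D$, its frequencies are $O(N/D)$, and its coefficients have absolute sum at most $(2N+1)D$.

A shift by $y$ changes the extension by at most $4D|y|$ in $L_1[-D,D]$. The Fejér kernel has first absolute moment $O(D\log N/N)$. Outside $[-D,D]$ we have $|\sigma(Z)-b(Z)|\le2|Z|$. Together these give
$$\mathbb E|\sigma(Z)-b(Z)|\le O\Bigl(\frac{D^2\log N}N\Bigr)+\frac6D .$$
With $D$ and $N$ polynomial in $1/\varepsilon$, the function $\sigma(w\cdot x)$ lies in $\mathcal F(\mathrm{poly}(1/\varepsilon),\varepsilon)$. This covers part 1. For part 3, approximate each unit to accuracy $\varepsilon/\Gamma$ and add the approximations.

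For part 2, approximate each halfspace to accuracy $\varepsilon/k$. These Fejér means take values in $[-1,1]$. Substitute them into the multilinear extension of the outer Boolean function. That extension has at most $2^k$ coefficients, each of modulus at most $1$, and it is 1-Lipschitz in each coordinate on $[-1,1]^k$. The target therefore lies in $\mathcal F((k/\varepsilon)^{O(k)},\varepsilon)$.

In each case, apply Theorem 10 with $\varepsilon/10$ in place of $\varepsilon$. ∎

## 6 Limitations and open questions

- The running time is quasi-polynomial. It improves on polynomial regression when $\varepsilon\le1/\mathrm{polylog}\,n$, and regression is faster for fixed $\varepsilon$. We do not know whether time $\mathrm{poly}(n,1/\varepsilon)$ is possible for every log-concave marginal.
- The learner needs samples from tilts of the marginal. The case of an unknown log-concave marginal, available only through independent draws, is not settled here.
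- The output is not a halfspace. Under the small-set expansion hypothesis, fully polynomial proper learning is impossible even for the Gaussian [DKKTZ24].

## 7 Related work

The closest work is [DKKTZ24], which reduces the dimension of a Gaussian problem by estimating gradients of smoothed labels. Queries do not help in distribution-free agnostic learning [Fel08], so some restriction on the marginal is needed. Functions of halfspaces have been studied in the realizable setting, with queries under product distributions [GKM12] and from examples under arbitrary distributions [APS26]. For homogeneous halfspaces under isotropic log-concave marginals, the weaker guarantee $O(\mathrm{opt})+\varepsilon$ is attainable in polynomial time without queries [ABL17].

Several of our tools are known:

- The compensation objective analyzed in [Guo26] appears in [AI25], among other places. Recursion (2) is an instance of the standard multiplicative-noise recursion that Guo uses for the uncompensated network.
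- The polynomials in Lemma 1, and their control by a Poincaré inequality, were used for clustering in [LL22].
- Lemma 2 is a form of the method of cumulants [SS91].
- Random contraction and reweighting are established tools in tensor decomposition [BKS15, MSS16].
- Refining a frequency through windows of increasing length is used in sparse Fourier transforms [HIKP12].
- Stochastic localization is due to Eldan [Eld13], and Lemma 7 is a short-time covariance estimate of the kind usual in that literature.
- The loop in Theorem 10 follows distribution-specific agnostic boosting and multiaccuracy arguments [KK09, TTV09, GHKRW23].

The new steps are the correction under an arbitrary log-concave measure (Proposition 6) and its use along a localization chain (Theorem 9).

## 8 Conclusion

Under every known log-concave marginal, membership queries reduce agnostic learning of halfspaces to quasi-polynomial time. Passing from one scale to the next enlarges the frequency error by at most a constant factor. A correction fitted to the original labels then returns it to a fixed radius. Neither step requires independent coordinates or a smooth density.

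## References

- [ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- [AI25] Y. Arai, Y. Ichikawa. Quantization error propagation: revisiting layer-wise post-training quantization. 2025.
- [APS26] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. STOC 2026. arXiv:2603.08700.
- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
- [DKKTZ24] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS 2024. arXiv:2312.16616.
- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
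- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- [Fel08] V. Feldman. On the power of membership queries in agnostic learning. COLT 2008.
- [GHKRW23] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GKK08] P. Gopalan, A. Kalai, A. Klivans. A query algorithm for agnostically learning DNF? COLT 2008.
- [GKM12] P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. COLT 2012.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
- [Guo26] T. Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
- [HIKP12] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC 2012.
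- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS 2009.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- [LV17] Y. T. Lee, S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. FOCS 2017.
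- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [SS91] L. Saulis, V. Statulevičius. *Limit Theorems for Large Deviations*. Kluwer, 1991.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

## Appendix A: Estimation from samples

**Frames.** Let a log-concave measure have mean $m$ and covariance $\Sigma$, with empirical versions $\widehat m$ and $\widehat\Sigma$. The empirical frame makes it round exactly when
$$\tfrac12\widehat\Sigma\preceq\Sigma\preceq2\widehat\Sigma,\qquad (m-\widehat m)^\top\widehat\Sigma^{-1}(m-\widehat m)\le1 .$$
These conditions are affine invariant, so we may assume $m=0$ and $\Sigma=I$.

By (F1), each $x_i$ and each $x_ix_j$ has variance $O(1)$. With $O(n^4e^{3\Lambda})$ draws, Chebyshev's inequality and a union bound put all first and second empirical moments within $1/(10n)$ of their true values, except with probability $e^{-3\Lambda}$. Then $\|\widehat m\|\le0.1$ and $\|\widehat\Sigma-I\|\le0.11$, and both conditions hold.

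**Tensors.** Let $\pi$ be round and $|g|\le1$. For $1\le j\le K$, the entries of $j!\,C_j$ are the joint cumulants of $x_{i_1},\dots,x_{i_j}$. The entries of $j!\,T_j$ are the joint cumulants of $g,x_{i_1},\dots,x_{i_j}$.

By the moment–cumulant formula, each entry is a polynomial in the moments $\mathbb Ex^\alpha$ and $\mathbb E[gx^\alpha]$ with $|\alpha|\le K$. This polynomial has degree at most $K+1$, at most $(K+1)^{K+1}$ terms, and coefficients of modulus at most $K!$.

By Hölder's inequality and (F1), these moments and the variances of the corresponding random variables are at most $K^{O(K)}$. Within entrywise distance $1$ of the true moments, the polynomial is therefore Lipschitz with constant $K^{O(K^2)}\le e^{O(\Lambda^5)}$.

There are at most $2(n+1)^K=e^{O(\Lambda^3)}$ moments, and entrywise tensor accuracy $\delta^Kn^{-K}/2=e^{-O(\Lambda^3)}$ suffices. By Chebyshev's inequality and a union bound, $e^{O(\Lambda^5)}$ samples achieve this accuracy with probability at least $\frac12$.
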